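# An Index Theorem for Bandit Problems in Which Idle Arms May Die

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted Bandit problems with non-negative rewards in which an arm may die while idle, and pay nothing thereafter. The joint law of idle failures lies in a given closed set, and strategies are judged by their worst case. We prove that an optimal index exists if, and only if, this set contains a common shock that kills all idle arms at once, with the largest probability with which any one of them can fail. The condition always holds with two arms. It holds with any number of arms when only a common upper bound on the failure probabilities is known. If instead $K$ arms fail independently, with probabilities in $(0,1)$ that are within a factor $\theta$ of one another, the same index earns at least $1/(1+\theta\ln K)$ of the optimum. No index that ignores the number of arms improves on this order in $K$.

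## 1. Introduction and Summary

Banks and Sundaram (1991, Section 4) show that the theorem of Gittins and Jones (1974) survives when an arm may die while in use. Their closing example shows that their index can be suboptimal when an arm may also die while idle.[1] Several arms are idle at once, so idle failure brings in a new object: the *joint* law of the failures. This paper asks which joint laws, and which kinds of ignorance about the joint law, are compatible with an index theorem.

Section 2 sets out the framework. Throughout, mean rewards are bounded and non-negative, failure is observed, and a dead arm pays zero. The decision-maker knows a set of possible failure laws, perhaps a singleton, and maximizes her worst-case payoff.

Section 3 answers the question. We compare each arm with a terminal reward that may itself be withdrawn. The resulting index is optimal whenever the set of laws contains a common shock of maximal probability (Theorem 1). In every other case no index is optimal (Theorem 2). In particular, a decision-maker who knows only that each idle arm fails with conditional probability at most $\eta$ has an exactly optimal index strategy, however many arms there are. For Bayesian arms the index is an explicit multiple of a Gittins index at a lower discount factor. Two-armed problems always meet the condition, so the example of Banks and Sundaram is itself solved by an index.

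Section 4 turns to independent failures, where Theorem 2 rules out an optimal index for three or more arms. Suppose the failure probabilities lie between $\eta/\theta$ and $\eta\in(0,1)$. We show that the worst ratio of the optimal payoff to the payoff of our index is asymptotic to $\theta\ln K$. Every index that ignores the number of arms has a worst ratio of at least logarithmic order (Theorems 3 and 4). For the index of Banks and Sundaram, the ratio is unbounded already with two arms.

The closest earlier work concerns independent availability. Righter and Shanthikumar (1998) give conditions for the optimality of an index strategy when arms expire independently.[2] Dayanik, Powell and Yamazaki (2008) prove that no index is optimal when arms are intermittently available. For Pandora's box problems with vanishing boxes, Brown and Uru (2024) and Kishore B (2026) obtain constant-factor guarantees, using thresholds that depend on the whole problem. We know of no previous classification of failure laws, or maximin index theorem for them.[3] Our proofs build on the product formula of Whittle (1980).[4]

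In the labor-market reading of the model, idle arms are offers that a worker has not taken up, and such offers lapse. She may have some idea how fast this happens without knowing whether offers lapse separately or in a general hiring freeze. Theorem 1 says that she should plan for the freeze, and that she can then evaluate jobs one at a time.

> [1] We do not use the switching-cost theorem of that paper. Banks and Sundaram (1994) later showed that switching costs preclude an optimal index.
>
> [2] We have seen only the abstract of that article, and our two-armed special case may overlap with it. Fryer and Harms (2018) give an index for a different two-armed restless problem.
>
> [3] In Caro and Das Gupta (2022) and Cohen and Treetanthiploet (2022), the ambiguity concerns the arm in use. Carroll (2017) shows, in a screening problem, that ignorance of correlation can restore separability.
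>
> [4] Reading the value as an expected maximum is familiar from Kleinberg, Waggoner and Weyl (2016). That arms are substitutes is due to Weber (1992). A *known* common shock yields a Bandit with arm-specific discounting, to which the classical semi-Markov theorem applies (see Tsitsiklis, 1994). The contributions here are the maximin theorem, its converse, and the bounds of Section 4.

## 2. Bandit Problems with Idle Failure: A Description

Subsection 2.1 describes the arms and their failures, subsection 2.2 the optimization problem, and subsection 2.3 the notion of an index.

### 2.1. Notation and Definitions

The set of arms is $\Delta=\{1,\dots,K\}$, with $K\ge2$, and $\Delta_k=\Delta\setminus\{k\}$. The decision-maker, or ***principal***, uses one arm in each period. We maintain three assumptions.

**(A1)** Rewards are discounted by a factor $\delta\in(0,1)$.

**(A2)** Arm $k$ has a measurable state space and an observed state $x_k$. When used, it pays an expected reward $r_k(x_k)\in[0,A]$ and moves according to a Markov kernel $P_k$.

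**(A3)** Every arm has an absorbing state $\dagger$, in which it is ***dead***, and $r_k(\dagger)=0$.

Failure in use is part of $P_k$. The ***worth*** $w_k$ of arm $k$ is the payoff from using it forever, so $w_k=r_k+\delta P_kw_k$.

The leading case is the ***Bayesian arm*** of Banks and Sundaram. Its live states are beliefs $G$ about its reward distribution. After each use it dies with probability $\lambda_k$, independently of the reward, and otherwise $G$ is updated by Bayes' rule. Two degenerate Bayesian arms will supply all our counterexamples.

- A ***one-shot arm*** pays a known amount $v$ and then dies.
- A ***safe arm*** of worth $z$ pays $(1-\delta)z$ at every use, and never dies in use.

After arm $k$ has been used and has moved, a random set $S\subseteq\Delta_k$ of ***spared*** arms is drawn. These keep their states, and the other idle arms move to $\dagger$. The law of $S$ belongs to a given non-empty closed set $\Pi_k$.

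A number $\eta_k\in[0,1]$ is a ***failure bound*** for $\Pi_k$ if
$$\pi(j\notin S)\le\eta_k\qquad\text{for all }\pi\in\Pi_k,\ j\in\Delta_k.$$
The ***common shock*** of probability $\eta$ is the law under which $S=\emptyset$ with probability $\eta$, and $S=\Delta_k$ otherwise.

For a state $x=(x_1,\dots,x_K)$ and $R\subseteq\Delta$, let $x^R$ be the state obtained by killing the arms outside $R$. With $k$ understood, $(y,x^S)$ is the state $x^S$ with arm $k$ placed at $y$. A maximum over the empty set is zero.

### 2.2. Existence of an Optimal Strategy

In each period an adversary, ***nature***, selects the law of $S$ from $\Pi_k$. The selection may depend on everything that has happened, including the new state of arm $k$. The principal maximizes the expected discounted reward that she can guarantee. If each $\Pi_k$ is a singleton, this is ordinary expected-payoff maximization.

For bounded measurable $f$, define
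$$L_kf(x)=r_k(x_k)+\delta\int \min_{\pi\in\Pi_k}\sum_S\pi(S)f(y,x^S)\;P_k(x_k,dy).\tag{2.1}$$
The operator $L=\max_kL_k$ is a monotone contraction. Let $V$ be its fixed point, and call $k$ an ***optimal choice*** at $x$ if $L_kV(x)=V(x)$.

As usual in robust dynamic programming (Iyengar, 2005), $V$ is the maximin value. Indeed, consider the discounted expected rewards collected before period $t$, plus $\delta^tV$ evaluated at the current state. If the principal makes only optimal choices, this process is a submartingale whatever nature does. If nature uses a measurable selection of minimizers in (2.1), it is a supermartingale whatever the principal does.

Since rewards are non-negative, $L$ preserves the property that $f(x^R)\le f(x)$ for all $x$ and $R$. Hence
$$V(x^R)\le V(x).\tag{2.2}$$

### 2.3. Indices

An ***index*** assigns a real number to arm $k$ as a function of $(r_k,P_k,x_k)$. It may also depend on $k$, $\delta$ and $\Pi=(\Pi_1,\dots,\Pi_K)$. An ***index strategy*** always uses an arm of largest index. The index is ***optimal*** for $(\delta,\Pi)$ if, for all arms satisfying (A2)–(A3) and at all states, every arm of largest index is an optimal choice.

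The Dynamic Allocation Index (DAI) of arm $k$ at $x_k$ is the least $m$ for which the bounded solution of $f=\max\{m,r_k+\delta P_kf\}$ has $f(x_k)=m$.

**Theorem 0** *(Gittins and Jones, 1974; Whittle, 1980; Banks and Sundaram, 1991, Theorem 2). If idle arms never fail, the DAI is optimal.*

## 3. Bandit Problems with Correlated Failure

Subsection 3.1 shows what stands in the way of an index theorem. Subsection 3.2 constructs our index. Subsection 3.3 proves it optimal under a condition on $\Pi$, and subsection 3.4 proves that condition necessary.

### 3.1. An Example

Let $\delta=1/2$. Arm 1 is a one-shot arm paying $11/16$. Arms 2 and 3 are safe, with worths $1$ and $z<1$. The principal can either settle on arm 2 and receive 1, or collect arm 1 and then settle on the best survivor.

Suppose idle arms fail independently with probability $1/2$. The second plan then yields $15/16+z/8$, and is better exactly when $z>1/2$. So the ranking of arms 1 and 2 depends on arm 3, which insures against the loss of arm 2.

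Under a common shock of probability $1/2$, arm 3 provides no insurance. The second plan yields $15/16$ for every $z$, and the dependence disappears.

### 3.2. A Modified Index

Fix failure bounds $\eta_1,\dots,\eta_K$, and put $\beta_k=\delta(1-\eta_k)$. In this subsection $x$ denotes a state of arm $k$ alone.

Suppose the principal may leave arm $k$ for a terminal reward $m\ge0$, but that after each use this offer is permanently withdrawn with probability $\eta_k$. The value of this problem is the unique bounded solution of
$$\phi_k(x;m)=\max\{m,\;T_k\phi_k(x;m)\},\tag{3.1}$$
where $T_k$ acts on the state variable by
$$T_kf=r_k+\delta P_k\big[\eta_kw_k+(1-\eta_k)f\big]=w_k+\beta_kP_k(f-w_k).\tag{3.2}$$
Our index is
$$\nu_k(x)=\min\{m\ge0:\ \phi_k(x;m)=m\}.\tag{3.3}$$
It is the DAI when $\eta_k=0$, and the worth $w_k(x)$ when $\eta_k=1$.

**Lemma 1** *Let $B=A/(1-\delta)$.*

*(a) There is a random variable $Z_k(x)$ with values in $[0,B]$ such that $\phi_k(x;m)=E\max\{Z_k(x),m\}$ for all $m\ge0$. Its mean is $w_k(x)$, and the largest point of its support is $\nu_k(x)$.*

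*(b) $\phi_k(x;m)\ge T_k\phi_k(x;m)$, with equality if, and only if, $m\le\nu_k(x)$.*

**Proof:** We drop the subscript. Since $Tw=w\ge0$, we have $\phi(x;0)=w(x)$. If $m\ge B$, the constant $m$ solves (3.1), so $\phi(x;m)=m$.

Iterating (3.1) from the constant $m$ shows that $\phi(x;\cdot)$ is convex, non-decreasing and 1-Lipschitz. Its right derivative $\phi'(x;\cdot)$ is therefore the distribution function of a random variable $Z(x)$ in $[0,B]$. It is jointly measurable, being a limit of difference quotients. For $m\le B$,
$$E\max\{Z(x),m\}=B-\int_m^B\phi'(x;s)\,ds=\phi(x;m),$$
and for $m>B$ both sides equal $m$. Taking $m=0$ gives the mean. Also, $\phi(x;m)=m$ exactly when $Z(x)\le m$ almost surely. This proves (a).

If $m<\nu(x)$, then $\phi(x;m)>m$, so equality holds in (b). It extends to $m=\nu(x)$ by continuity if $\nu(x)>0$, and by $Tw=w$ if $\nu(x)=0$. Finally, $T\phi(x;\cdot)$ is $\beta$-Lipschitz. So for $m>\nu(x)$,
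$$T\phi(x;m)\le\nu(x)+\beta(m-\nu(x))<m=\phi(x;m).\qquad\square$$

For Bayesian arms, existing tables of Gittins indices suffice to compute $\nu_k$. Let $Q$ be the kernel of Bayesian updating. Let $g(G;\gamma)$ be the ordinary Gittins index, in per-period units, at discount factor $\gamma$. That is, $g(G;\gamma)$ is the least $s$ for which the bounded solution of
$$\psi=\max\{0,\;r_k-s+\gamma Q\psi\}\tag{3.4}$$
vanishes at $G$.

**Lemma 2** *For a Bayesian arm, put $\gamma_k=\delta(1-\eta_k)(1-\lambda_k)$. Then*
$$\nu_k(G)=\frac{1-\gamma_k}{(1-\beta_k)\,[1-\delta(1-\lambda_k)]}\;g(G;\gamma_k).\tag{3.5}$$
*In particular, a one-shot arm paying $v$ has index $v/(1-\beta_k)$, and a safe arm of worth $z$ has index $z$.*

**Proof:** Posterior means form a martingale. So on live states, $w_k=r_k/[1-\delta(1-\lambda_k)]$ and $Qw_k=w_k$. Put $\chi=\phi_k(\cdot\,;m)-m$, which vanishes at $\dagger$. On live states, (3.1) becomes
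$$\chi=\max\{0,\;(1-\gamma_k)w_k-(1-\beta_k)m+\gamma_kQ\chi\}.$$
Let $c=(1-\gamma_k)/[1-\delta(1-\lambda_k)]$. Then $\chi/c$ solves (3.4) with $\gamma=\gamma_k$ and $s=(1-\beta_k)m/c$, which gives (3.5). For an arm with known mean reward, $g$ equals that mean. □

### 3.3. Optimality of the Modified Index Strategy

The decisive condition is the following.

**(C)** Each $\Pi_k$ contains a common shock whose probability is a failure bound for $\Pi_k$.

Take the variables $Z_k(x_k)$ to be independent, and define
$$U(x)=E\max_{k\in\Delta}Z_k(x_k)=B-\int_0^B\prod_{k\in\Delta}\phi_k'(x_k;m)\,dm.\tag{3.6}$$

**Theorem 1** *(a) For any $\Pi$ and any failure bounds $\eta_k$, every $\nu$-index strategy guarantees at least $U$.*

*(b) Suppose (C) holds, and let the $\eta_k$ be the probabilities of its common shocks. Then $V=U$, and the optimal choices at $x$ are exactly the arms $k$ with*
$$\nu_k(x_k)=\max_{j\in\Delta}\nu_j(x_j).\tag{3.7}$$

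The proof has three steps. We first show that, measured by $U$, no admissible law does more harm than the common shock. We then find the best arms against that shock, and finally combine the two facts.

Fix $x$ and $k$. Write $M_S=\max_{j\in S}Z_j(x_j)$ and $M=M_{\Delta_k}$.

**Step 1:**

A dead arm has $Z_j=0$, since the mean of $Z_j$ is its worth. Lemma 1 and independence thus give $U(y,x^S)=E\phi_k(y;M_S)$.

Let $J\in\Delta_k$ be the first arm attaining the maximum $M$. Draw $S$ from $\pi\in\Pi_k$, independently of the $Z_j$. Because $\phi_k(y;\cdot)\ge w_k(y)$,
$$\phi_k(y;M_S)-w_k(y)\ \ge\ \mathbf 1\{J\in S\}\,\big[\phi_k(y;M)-w_k(y)\big].$$
Given the $Z_j$, the event $J\in S$ has probability at least $1-\eta_k$. Therefore
$$\sum_S\pi(S)\,U(y,x^S)\ \ge\ \eta_kw_k(y)+(1-\eta_k)E\phi_k(y;M).\tag{3.8}$$
Equality holds, for every $y$, when $\pi$ is the common shock of probability $\eta_k$. Integrating over $y$ and using (3.2), we obtain
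$$L_kU(x)\ \ge\ E\,T_k\phi_k(x_k;M),\quad\text{with equality in case (b).}\tag{3.9}$$

**Step 2:**

By Lemma 1(b),
$$U(x)=E\phi_k(x_k;M)\ \ge\ E\,T_k\phi_k(x_k;M),\tag{3.10}$$
with equality exactly when $M\le\nu_k(x_k)$ almost surely. By Lemma 1(a), the largest point in the support of $M$ is $\max_{j\ne k}\nu_j(x_j)$. So equality in (3.10) is equivalent to (3.7).

**Step 3:**

If $k$ satisfies (3.7), Steps 1 and 2 give $L_kU(x)\ge U(x)$. Under an index strategy, then, accumulated discounted rewards plus $\delta^tU$ form a bounded submartingale against any behavior of nature. Letting $t\to\infty$ proves (a).

In case (b), $L_kU(x)\le U(x)$ for every $k$, with equality exactly under (3.7). Thus $U$ is the fixed point of $L$, and its maximizers are as claimed. □

**Corollary 1** *Suppose $\Pi_k$ consists of all laws under which each idle arm fails with probability at most $\eta_k$. Then $\nu$ is optimal, for any number of arms.*

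**Remark:** Corollary 1 also holds if nature may move the unspared arms to arbitrary observed states. Since $Z_j\ge0$, such moves can only raise the left side of (3.8), and the common shock remains available to her. So $\nu$ is maximin optimal for restless arms satisfying (A2)–(A3), when all that is known of their idle motion is a bound on the chance that they move.

**Corollary 2** *If $K=2$, then (C) always holds, and $\nu$ is optimal when each $\eta_k$ is the least failure bound for $\Pi_k$.*

Indeed, with a single idle arm every law is a common shock.

For instance, let two Bayesian arms die independently with probabilities $\lambda_1$ and $\lambda_2$, whether or not they are in use. Then $\eta_1=\lambda_2$ and $\eta_2=\lambda_1$. Both Gittins indices in (3.5) are computed at the discount factor $\delta(1-\lambda_1)(1-\lambda_2)$, which reflects the fact that information is useful only while both arms live.

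In the example of Banks and Sundaram (1991, Section 4.2), $\delta=1/2$, $\lambda_1=1$ and $\lambda_2=0$, and the mean rewards are $1/2$ and $p$. Formula (3.5) gives $\nu_1=1$ and $\nu_2=2p$. The index thus prefers arm 1 exactly when $p<1/2$, which is the threshold they find by direct calculation.

### 3.4. Necessity of the Common Shock

**Theorem 2** *An optimal index for $(\delta,\Pi)$ exists if, and only if, (C) holds. When (C) fails, no index is optimal even on problems made up of one-shot and safe arms.*

Sufficiency is Theorem 1. For necessity, suppose that an index is optimal on these problems. Fix $k$, and for $z\in[0,1]^{\Delta_k}$ let
$$\Phi(z)=\min_{\pi\in\Pi_k}\sum_S\pi(S)\max_{j\in S}z_j .$$
This function is continuous, with values in $[0,1]$. We show that the inferior coordinates of $z$ cannot affect it, and deduce (C).

**Step 1:**

Fix $i\in\Delta_k$. Let $D_i$ be the set of vectors with $z_i=1$ and $0<z_j<1$ for $j\ne i$. Given $z\in D_i$, let arm $k$ be a one-shot arm paying $v$, and let each other arm $j$ be safe with worth $z_j$.

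Once arm $k$ is dead, the value is the largest worth among the survivors. At the initial state, therefore,
$$L_kV=v+\delta\Phi(z).$$
Also $V\ge1$, since arm $i$ can be used forever. By (2.2), every safe arm satisfies $L_jV\le(1-\delta)z_j+\delta V$. So a safe arm $j$ is not an optimal choice if $z_j<V$.

It follows that $k$ is the only optimal choice when $v+\delta\Phi(z)>1$, and that $i$ is the only one when $v+\delta\Phi(z)<1$.

**Step 2:**

Suppose that $\Phi(z)>\Phi(z')$ for some $z,z'\in D_i$. Take
$$v=1-\tfrac{\delta}{2}\,[\Phi(z)+\Phi(z')]>0.$$
By Step 1, the index must rank $k$ strictly above $i$ in the problem built from $z$. It must rank $i$ strictly above $k$ in the problem built from $z'$. But these two arms are the same in both problems. Hence $\Phi$ is constant on $D_i$.

**Step 3:**

The closure of $D_i$ contains both the $i$-th unit vector and the vector of ones. Equating the values of $\Phi$ at these points gives
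$$\min_{\pi\in\Pi_k}\pi(i\in S)=\min_{\pi\in\Pi_k}\pi(S\ne\emptyset)\qquad\text{for every }i\in\Delta_k.$$
Denote the right side by $1-\eta_k$, and let $\pi^*$ attain it. Then $\eta_k$ is a failure bound. Moreover, $\pi^*(i\in S)\ge\pi^*(S\neq\emptyset)$ for every $i$. So under $\pi^*$, a non-empty $S$ almost surely contains every idle arm. Thus $\pi^*$ is the common shock of probability $\eta_k$. □

**Remark:** All arms are alive at the states compared in this proof. Letting the index depend on the set of survivors would therefore not help.

Two consequences for $K\ge3$ are worth recording. If idle arms fail independently with known probabilities $\ell_1,\dots,\ell_K$, an optimal index exists exactly when these are all 0 or all 1. If the $\ell_j$ are only upper bounds and the dependence is unknown, one exists exactly when they are all equal.

## 4. Bandit Problems with Independent Failure

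We now ask what it costs to plan for a common shock when failures are in fact independent. Subsection 4.1 bounds the loss. Subsection 4.2 shows that the bounds are sharp, and compares other indices. Throughout this section we assume:

**(I)** Idle arms fail independently, arm $j$ with a known probability $\ell_j\in[\eta/\theta,\eta]$, where $0<\eta<1$ and $\theta\ge1$.

Failure in use remains unrestricted. In particular, it may be much less likely than idle failure. We compute $\nu$ with $\eta_k=\eta$ for every $k$, and write $\beta=\delta(1-\eta)$.

### 4.1. A Guarantee for the Modified Index

Let
$$H(K,\theta)=\sum_{i=0}^{K-1}\frac{\theta}{\theta+i}\ \le\ 1+\theta\ln K .$$
For $\theta=1$ this is the $K$-th harmonic number.

**Theorem 3** *Under (I), the payoff $W$ of any $\nu$-index strategy satisfies*
$$U\ \le\ W\ \le\ V\ \le\ \min\Big\{H(K,\theta),\ \frac{1-\beta}{1-\delta}\Big\}\,U .$$

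By Theorem 1(a), only the last inequality needs proof. We form a weighted sum $F$ of the values of $U$ on random subsets of the arms. The weights are chosen so that $LF\le F$, which forces $V\le F$. We then compare $F$ with $U$.

**Step 1:**

For $t\ge0$ let $p_t=(1-\eta/\theta)^t$. Define positive weights by
$$a_{t+1}(1-p_{t+1})=\delta a_t\,(1-p_t+\eta p_t),\qquad \sum_{t\ge0}a_tp_t=1.\tag{4.1}$$
The recursion gives $a_{t+1}/a_t\to\delta$. So the weights are summable, and $a_0$ can be chosen to meet the normalization.

Sum the recursion over $t$. Since $p_0=1$, this gives $\sum a_t-1=\delta(\sum a_t-1+\eta)$, that is,
$$\sum_{t\ge0}a_t=\frac{1-\beta}{1-\delta}.\tag{4.2}$$

Let $R_t\subseteq\Delta$ contain each arm independently with probability $p_t$, and put
$$F(x)=\sum_{t\ge0}a_t\,E\,U(x^{R_t}).$$

**Step 2:**

Fix $x$ and $k$. Let $M_t$ be the maximum of $Z_j(x_j)$ over $j\in R_t\setminus\{k\}$, with $R_t$ independent of the $Z_j$. Define
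$$h_t=EM_t,\qquad d_t(y)=E\phi_k(y;M_t)-w_k(y),\qquad e_t=P_kd_t(x_k).$$
Conditioning on whether $k\in R_t$, and using $\sum a_tp_t=1$, we get
$$F(x)=w_k(x_k)+\sum_ta_t\big[p_t\,d_t(x_k)+(1-p_t)h_t\big].\tag{4.3}$$

Now let arm $k$ be used, with spared set $S$ independent of $R_t$. The set $R_t\cap S$ contains each $j\ne k$ independently, with probability $p_t(1-\ell_j)\le p_{t+1}$. The maximum of the $Z_j$ over this set is therefore stochastically at most $M_{t+1}$. Apply (4.3) at the next state and use $r_k+\delta P_kw_k=w_k$. This yields
$$L_kF(x)\le w_k(x_k)+\delta\sum_ta_t\big[p_t\,e_{t+1}+(1-p_t)h_{t+1}\big].\tag{4.4}$$

**Step 3:**

We bound $e_{t+1}$ in two ways. First, $\phi_k\ge T_k\phi_k$ and (3.2) give $d_t(x_k)\ge\beta e_t$. Also $e_t\ge e_{t+1}$, because $M_t$ stochastically dominates $M_{t+1}$. Second, $\phi_k(y;m)\le w_k(y)+m$ gives $e_{t+1}\le h_{t+1}$. Since $\delta=\beta+\delta\eta$, these combine to give
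$$\delta e_{t+1}\le d_t(x_k)+\delta\eta\,h_{t+1}.$$
Substituting in (4.4) and using (4.1), we find
$$L_kF(x)\le w_k(x_k)+\sum_ta_tp_t\,d_t(x_k)+\sum_ta_{t+1}(1-p_{t+1})h_{t+1}.$$
As $p_0=1$, the right side equals $F(x)$. Thus $LF\le F$, and so $V=\lim_nL^nF\le F$.

**Step 4:**

We have $U(x^R)\le U(x)$ and $U(x^\emptyset)=0$. Hence $F\le CU$, where
$$C=\sum_ta_t\big[1-(1-p_t)^K\big]=\sum_{i=0}^{K-1}\ \sum_ta_tp_t(1-p_t)^i.\tag{4.5}$$
By (4.2), $C\le(1-\beta)/(1-\delta)$. It remains to prove that $C\le H(K,\theta)$.

Let $N_t=\sum_{s\le t}a_sp_s$. Induction in (4.1) gives $a_{t+1}(1-p_{t+1})\le\eta N_t$. By Bernoulli's inequality,
$$\frac{N_{t+1}}{N_t}\le1+\frac{\eta\,p_{t+1}}{1-p_{t+1}}\le\Big(1+\frac{(\eta/\theta)\,p_{t+1}}{1-p_{t+1}}\Big)^{\theta}=\Big(\frac{1-p_{t+2}}{1-p_{t+1}}\Big)^{\theta}.$$
So $N_t/(1-p_{t+1})^\theta$ is non-increasing. Its limit is 1, and therefore $N_t\ge(1-p_{t+1})^\theta$.

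Let $Y$ take the value $p_t$ with probability $a_tp_t$. For $u\in(p_{t+1},p_t]$,
$$\Pr(Y\ge u)=N_t\ge(1-u)^\theta .$$
Thus $Y$ stochastically dominates a variable with density $\theta(1-u)^{\theta-1}$ on $[0,1]$. It follows that $E(1-Y)^i\le\theta/(\theta+i)$. Summing over $i$ in (4.5) completes the proof. □

### 4.2. Sharpness of the Guarantee

Fix $\theta$. Call an index ***local*** if it depends only on the arm's own data $(r_j,P_j,x_j,\ell_j)$ and on $(\delta,\eta,\theta)$. It may not depend on the arm's label or on the number of arms. Both $\nu$ and the DAI are local.

For a local index $I$, let $W_I$ be the payoff from always using the lowest-numbered live arm of largest index. Let $\rho_I(K)$ be the supremum of $V/W_I$ over all $\delta,\eta\in(0,1)$ and all problems satisfying (I) with at most $K$ arms and $V>0$.

**Theorem 4** *(a) For fixed $\delta$, $\eta$ and $\theta$, the supremum of $V/W_\nu$ over problems with any number of arms is exactly $(1-\beta)/(1-\delta)$.*

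*(b) For fixed $\theta$, $\rho_\nu(K)/(\theta\ln K)\to1$ as $K\to\infty$.*

*(c) For any local index $I$, either $\rho_I(K)=\infty$ for all $K\ge2$, or*
$$\liminf_{K\to\infty}\frac{\rho_I(K)}{\theta\ln K}\ \ge\ \frac1{3\rho_I(2)\,\ln(3\rho_I(2))}\ >0 .$$
*The first alternative holds for the DAI.*

The upper bounds in (a) and (b) come from Theorem 3. All the lower bounds come from one family of problems.

**Step 1:**

Take one safe arm of worth 1, with idle failure probability $\eta$. Add $K-1$ one-shot arms paying $v$, each with idle failure probability $\eta/\theta$. An index that ranks the safe arm strictly first uses it forever, and earns 1.

The principal could instead form $n\le K-1$ disjoint groups of $s=\lfloor(K-1)/n\rfloor$ one-shot arms, numbered $0,\dots,n-1$. In period $t<n$ she uses a member of group $t$, choosing a live one if possible. Each member is then alive independently with probability $p_t\ge p_n$. Hence
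$$V\ \ge\ v\,\big[1-(1-p_n)^s\big]\sum_{t=0}^{n-1}\delta^t.\tag{4.6}$$

By Lemma 2, $\nu$ ranks the safe arm strictly first when $v<1-\beta$. In (4.6), let $K\to\infty$, then $n\to\infty$, and then $v\uparrow1-\beta$. This proves (a).

**Step 2:**

Fix $v$ and $\eta$, and suppose that $I$ ranks the safe arm strictly first for every $\delta$. Put $\kappa=-\ln(1-\eta/\theta)$. For $\varepsilon\in(0,1)$, take
$$n=\lfloor(1-\varepsilon)\kappa^{-1}\ln K\rfloor .$$
Then $p_n\ge K^{\varepsilon-1}$, so $sp_n\to\infty$ and the bracket in (4.6) tends to 1 as $K\to\infty$. Let $\delta\uparrow1$ for each $K$, then $K\to\infty$, and finally $\varepsilon\downarrow0$. We obtain
$$\liminf_{K\to\infty}\frac{\rho_I(K)}{\ln K}\ \ge\ \frac v\kappa.\tag{4.7}$$

For $I=\nu$ we may take $v=\eta$, because $\eta<1-\beta$ for every $\delta$. Since $\eta/\kappa\to\theta$ as $\eta\downarrow0$, (b) follows.

**Step 3:**

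As $\rho_I$ is non-decreasing in $K$, we may suppose that $\rho_I(2)<\infty$. Set
$$v=\frac1{3\rho_I(2)},\qquad\eta=1-v.$$
Consider the problem of Step 1 with $K=2$, and number the one-shot arm first. If for some $\delta$ its index were at least that of the safe arm, we would have
$$W_I=v+\delta(1-\eta)<2v,\qquad V\ge1.$$
This would give $V/W_I>\rho_I(2)$, which is impossible.

So $I$ ranks the safe arm strictly first for every $\delta$, and (4.7) applies. By Bernoulli's inequality $(1-\eta/\theta)^\theta\ge v$, so $\kappa\le\theta^{-1}\ln(1/v)$. This gives the bound in (c).

Finally, the DAI is $v/(1-\delta)$ on the one-shot arm and 1 on the safe arm. Whatever $v>0$ may be, it ranks the one-shot arm first when $\delta$ is near 1. By the argument just given, its ratio for $K=2$ cannot be finite. □
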